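# Near-Deterministic Regret in the Personalised Federated $\mathcal X$-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Arabzadeh, Grant and Leslie observed in simulations that the regret of their personalised federated $\mathcal X$-armed bandit algorithm barely changes between runs. We ask how nearly deterministic the regret can be guaranteed to be. If each client's expected regret must be at most $B$, the optimal worst-case variance per client, over all groups of clients, is $T+\alpha(1-\alpha)^2T^2/B$ up to logarithms, where $\alpha$ is the personalisation parameter. A new algorithm attains this with polylogarithmically many communication rounds. At the known regret rate $T^{(d+2)/(d+3)}$, its standard deviation is $\widetilde{\mathcal O}(T^{(d+4)/(2d+6)})$, whereas that of phased elimination can be nearly as large as the regret bound itself.

## 1 Introduction

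A hospital or household that joins a learning federation experiences one run of the algorithm. Expected regret describes that experience well only if the regret is concentrated. Personalisation complicates this, because each client's decisions depend on noisy measurements that other clients take on its behalf.

Arabzadeh et al. [2024] study an $\mathcal X$-armed bandit [Bubeck et al., 2011] in which each client maximises a mixture of its own objective and the federation's average. Their algorithm, `PF-XAB`, has expected regret $\widetilde{\mathcal O}(T^{(d+2)/(d+3)})$, where $d$ is the near-optimality dimension. In their conclusion they report that its regret is almost deterministic on some problems, and suggest that this is because it makes few elimination decisions.

We ask whether such behaviour can be guaranteed, and at what cost. Elimination does not guarantee it, since one close decision can determine most of the regret. A suitably randomised policy does much better, but personalisation imposes a limit: for fixed $0<\alpha<1$, worst-case mean times worst-case variance is at least $T^2$, up to logarithms.

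### 1.1 Variability in Bandit Learning

The mixed objective was studied for finitely many arms by Shi et al. [2021] and for kernel bandits by Salgia et al. [2022]. Li et al. [2023] treat federated $\mathcal X$-armed bandits with purely local objectives. These works bound the size of the regret, rather than its fluctuation about the mean.

For a single learner, Fan and Glynn [2022] prove central limit theorems for regret on fixed instances. The closest work to ours is Chen and Lu [2026], followed by Wang et al. [2026], on the trade-off between regret and the variability of pull counts. Chen and Lu note that, with boundedly many arms, there is essentially no trade-off between the mean and variability of the *regret*. We show that personalisation creates a polynomial one. Replicable bandits [Esfandiari et al., 2022] compare runs with a shared seed, whereas our variance includes the policy's own randomness.

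Several of our ingredients are known. Our weights combine the product update of Cesa-Bianchi et al. [2007] with importance weighting. Exact softmax sampling from noisy values by rejection is due to Dughmi et al. [2021]. Wang et al. [2026] also use the Efron–Stein inequality, and our first lower bound follows the sensitivity principle of Chen and Lu. Our second uses the higher-order scores of Bhattacharyya [1946].

### 1.2 Main Contributions

1. We introduce `PF-Gibbs`. For any $B$ at or above the rate of `PF-XAB`, up to logarithms, each client has expected regret at most $B$. Every group $S$ of clients has regret variance $\widetilde{\mathcal O}(|S|(T+\alpha(1-\alpha)^2T^2/B))$.
2. We prove a lower bound for all policies that matches this in $T$, $B$, $\alpha$ and the number of clients.
3. For the regret summed over the whole federation, where fluctuations can cancel, we prove a variance lower bound of order $(T/B)^{d+4}$. It assumes a moment condition on pull counts, which `PF-Gibbs` satisfies, and is tight at the rate of `PF-XAB`.

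## 2 Preliminaries

### 2.1 Problem Formulation

**Clients and local models.** In round $t\le T$, client $m\in[M]$ pulls $x_{m,t}\in\mathcal X$ and observes a reward in $[0,1]$ with mean $\mu_m(x_{m,t})$. Given the past and the current actions, rewards are independent, with laws depending only on the client and arm.

**The personalised model.** Let $\mu=\frac1M\sum_m\mu_m$, and define
$$\mu'_m=\alpha\mu_m+(1-\alpha)\mu,\qquad \Delta_m=\sup\mu'_m-\mu'_m,\qquad \omega=\alpha(1-\alpha)^2.$$
Since $|\mu'_l-\mu'_m|\le\alpha$, we have
$$\Delta_l\le\Delta_m+2\alpha\quad\text{for all }l,m.\tag{1}$$

### 2.2 Performance Measure

A *cohort* is a nonempty set $S\subseteq[M]$. Its regret is
$$R_S=\sum_{m\in S}\sum_{t\le T}\Delta_m(x_{m,t}).$$
Write $R_m=R_{\{m\}}$ and $R=R_{[M]}$. A policy has *budget* $B$ on a class of instances if $\mathbb ER_m\le B$ for every client and instance. Subject to this, we minimise the worst case of $\max_S\operatorname{Var}(R_S)/|S|$.

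### 2.3 Hierarchical Partitioning of Search Space

Fix a binary tree of cells with root $\mathcal X$, in which each cell is the disjoint union of its children. Let $\mathcal V_h$ be the $2^h$ nodes at depth $h$. Each node has a fixed representative in its cell, used whenever the node is pulled or a function is evaluated at it.

### 2.4 Assumptions

**Assumption 2.1 (Local Smoothness).** There are known $\nu\ge1$ and $\rho\in(0,1)$ such that $\Delta_m(y)\le2\Delta_m(x)+\nu\rho^h$ for all $m$, whenever $x,y$ share a cell of depth $h$.

**Assumption 2.2 (Near-optimality Dimension).** For all $m,h$, at most $C_\star\rho^{-dh}$ nodes $v\in\mathcal V_h$ satisfy $\Delta_m(v)\le6\nu\rho^h$.

*Remark.* Assumption 2.1 follows from the weak Lipschitz condition on the personalised objectives, which is where the proofs of Arabzadeh et al. use that condition. It also holds if each local objective oscillates by at most $\nu\rho^h$ on cells of depth $h$.

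For lower bounds, fix $d>0$ and take $\mathcal X=[0,1)$ with dyadic cells, $\rho=2^{-1/d}$ and $\nu=1/\rho$. Let $\mathcal F_d$ be the class of instances whose local objectives satisfy this oscillation bound. Both assumptions hold on $\mathcal F_d$, with $C_\star=1$.

Unless stated otherwise, $c,C>0$ depend only on $\nu,\rho,d,C_\star$. Tildes hide powers of $\log(2MT)$.

## 3 Algorithm and Analysis

Replacing elimination by a softmax makes individual decisions stable, but two difficulties remain. Errors in one phase alter the sampling in the next, and may compound. Also, an arm that has rarely been sampled may suddenly receive most of the probability.

We address the first by constructing sampling laws whose conditional mean is essentially independent of the past. We address the second by introducing each new law gradually, doubling its weight in every phase.

### 3.1 The `PF-Gibbs` Algorithm

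**Schedule.** Put $D=1/\log_2(1/\rho)$ and $\delta=(2MT)^{-10}$. Let $L=\lceil C_0\log(2MT)\rceil$, where $C_0=C_0(\nu,\rho)$ is large enough that
$$L\ge\max\{3,\nu,1/\rho,\log(\nu T)\},\qquad 10ML(\nu T)^D(3/4)^L\le\delta.\tag{2}$$
Let $\kappa$ be the least integer with $\lambda:=\rho^{-\kappa}\ge L$. Set
$$b=\frac{\rho^2B}{208L^5},\quad \epsilon_j=\nu\lambda^{-j},\quad n_j=\Big\lceil\frac b{\epsilon_j}\Big\rceil,\quad g_j=\Big\lceil\frac b{\alpha+\epsilon_j}\Big\rceil,\quad\theta_s=2^{s-L-1}.$$

Epoch $j\ge1$ works on $\mathcal V_{j\kappa}$. It has a pilot phase $s=0$ of one block, followed by phases $s=1,\dots,L$ of $L$ blocks each. A block consists of:

- $n_j$ *local* rounds, in which each client $m$ samples from its own law $\sigma_m$;
- $g_j$ *global* rounds, in which every client samples from $\bar\sigma=\frac1M\sum_m\sigma_m$.

All draws are independent given these laws. The schedule is deterministic and is cut off at time $T$.

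**Weights.** For an observation $o=(v_o,r_o)$, define
$$X_{o,m}(v)=\frac{r_o\mathbf 1\{v_o=v\}}{\epsilon_j}\times\begin{cases}\alpha/(n_j\sigma_m(v))&\text{in a local round of client }m,\\ (1-\alpha)/(Mg_j\bar\sigma(v))&\text{in a global round of any client},\\0&\text{otherwise.}\end{cases}$$
Each block produces weights $\hat w_m(v)=\prod_o(1+X_{o,m}(v))$. The global factors do not depend on $m$.

**Rejection law.** Given a law $q$ and functions $a_1,\dots,a_L$ with values in $[1/4,1]$, draw $v_1,\dots,v_{L+1}$ independently from $q$. Accept $v_i$ with probability $a_i(v_i)$, and output the first accepted node, or $v_{L+1}$ if there is none. The output law is
$$\Pi(q;a)(v)=q(v)\Big[\sum_{i\le L}a_i(v)\prod_{k<i}(1-\langle q,a_k\rangle)+\prod_{k\le L}(1-\langle q,a_k\rangle)\Big].\tag{3}$$

> **Algorithm 1: `PF-Gibbs`, server**
>
> Before each phase, collect the laws $\sigma_m$ and broadcast $\bar\sigma$. After it, collect each client's product of global factors for every block and node. Multiply across clients and broadcast the results.

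> **Algorithm 2: `PF-Gibbs`, client $m$**
>
> Start with $\mathcal A_m^1=\mathcal V_\kappa$ and $u_m$ uniform on it. In epoch $j$:
>
> 1. Run the pilot with $\sigma_m=u_m$, obtaining weights $\hat w_m^0$. Let $q_m\propto\hat w_m^0$ on $\mathcal A_m^j$, and put $\hat p_m^{j,0}=q_m$.
> 2. For $s=1,\dots,L$, run phase $s$ with $\sigma_m=(1-\theta_s)u_m+\theta_s\hat p_m^{j,s-1}$, obtaining $\hat w_m^1,\dots,\hat w_m^L$. Let $a_i$ be $\hat w_m^i/(2\hat w_m^0)$ clipped to $[1/4,1]$. Set $\hat p_m^{j,s}=\Pi(q_m;a)$.
> 3. A node *survives* if $q_m(v)\ge e^{-4}\max q_m$. Let $\mathcal A_m^{j+1}$ be the descendants of the survivors in $\mathcal V_{(j+1)\kappa}$.
> 4. Form the next $u_m$ by dividing each mass $\hat p_m^{j,L}(v)$ equally among the $2^\kappa$ descendants of $v$, whether or not $v$ survived.

### 3.2 Theoretical Analysis

Throughout this subsection, assume for a sufficiently large $C$ that
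$$CL^{D+6}B_0\le B\le T,\qquad B_0:=T^{\frac{d+1}{d+2}}+\omega^{\frac1{d+3}}T^{\frac{d+2}{d+3}}.\tag{4}$$
Then $b\ge2$, so rounding at most doubles $n_j$ and $g_j$. Every epoch that starts satisfies
$$b/T\le\epsilon_j\le1,\qquad j\le L,\qquad|\mathcal V_{j\kappa}|\le(\nu T)^D.\tag{5}$$
Indeed, $\epsilon_1\ge\rho/L\ge b/T$. For $j\ge2$, completion of the previous epoch gives $L^2b/\epsilon_{j-1}\le T$, and $\lambda\le L^2$. The last two claims follow from $\lambda^j\le\nu T$.

Call a completed phase *accurate* if all its weights satisfy
$$|\log\hat w_m(v)-\mu'_m(v)/\epsilon_j|\le1/4\qquad(m\in[M],\ v\in\mathcal A_m^j).$$
A phase has a *good past* if all earlier phases are accurate. The next four lemmas are proved in Appendix A.

**Lemma 3.1 (Stability of Rejection).** The map $\Pi(q;a)$ is affine in each $a_i$, satisfies $q/4\le\Pi(q;a)\le4q$, and obeys
$$\|\Pi(q;a)-\Pi(q;a')\|_1\le2\sum_i\langle q,|a_i-a_i'|\rangle.$$

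**Lemma 3.2 (Quality of Active Nodes).** In a phase of epoch $j$ with a good past:

- (a) $\mathcal A_m^j$ contains every $v\in\mathcal V_{j\kappa}$ with $\Delta_m(v)\le\epsilon_{j-1}$, including one with $\Delta_m(v)\le\epsilon_j$;
- (b) every point in its cells has $\Delta_m\le13\epsilon_{j-1}$;
- (c) $\sigma_m\ge1/K_j$ on $\mathcal A_m^j$, where $K_j=C4^\kappa\epsilon_j^{-d}$.

**Lemma 3.3 (High Probability Event).** Given a good past, a completed phase is accurate with probability at least $1-\delta$. Hence the event $G$ that all completed phases are accurate has probability at least $1-T\delta$.

**Lemma 3.4 (Deterministic Targets).** There are nonrandom laws $p_m^j$ on $\mathcal V_{j\kappa}$ such that, for every completed phase $s\ge1$ with a good past,
$$\big\|\mathbb E[\hat p_m^{j,s}\mid\text{past}]-p_m^j\big\|_1\le8L\sqrt\delta.$$
On $G$, after each completed pilot, $p_m^j(\mathcal A_m^j)\ge1-\delta$ and $cp_m^j\le q_m\le Cp_m^j$ on $\mathcal A_m^j$.

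**Theorem 3.5 (Variance Upper Bound).** Under Assumptions 2.1 and 2.2 and condition (4), `PF-Gibbs` uses $\mathcal O(L^2)$ communication rounds. For every client $m$ and cohort $S$,
$$\mathbb ER_m\le B,\qquad\operatorname{Var}(R_S)\le CL^{13}|S|\Big(T+\frac{\omega T^2}B\Big).$$

*Proof.* By (5), there are at most $L(L+1)$ phases and $2L^3$ blocks.

**Mean.** On $G$, Lemma 3.2(b) for the preceding epoch shows that $\Delta_m\le13\lambda^2\epsilon_j$ on the support of $\sigma_m$ in epoch $j$. This is trivial for $j=1$. By (1), one block costs each client at most
$$13\lambda^2\epsilon_jn_j+(13\lambda^2\epsilon_j+2\alpha)g_j\le52\lambda^2b.$$
Since $\lambda\le L/\rho$, the total is at most $B/2$. The complement of $G$ contributes at most $T^2\delta\le B/2$.

**Decomposition.** Define $\widetilde R$ by replacing each gap in $R_S$ with its mean under the sampling law in use. The difference is a sum of $|S|T$ bounded martingale differences, so $\mathbb E(R_S-\widetilde R)^2\le|S|T$.

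Every sampling law is a fixed affine function of earlier laws $\hat p$. Therefore
$$\widetilde R=r_0+\sum_{j,s}Z^{j,s},\qquad Z^{j,s}=\sum_m\langle\hat p_m^{j,s},\gamma_m^{j,s}\rangle,\tag{6}$$
where the sum is over completed phases. Here $r_0$ and $\gamma_m^{j,s}(v)\in[0,T]$ are nonrandom. The latter is the regret charged to $S$ per unit of mass that $\hat p_m^{j,s}$ places at $v$. Pilots are negligible, since $\gamma_m^{j,0}\le\theta_1T\le\delta T$.

Put $\pi_m=\mathbf 1\{m\in S\}+|S|/M$, so that $\pi_m\le2$ and $\sum_m\pi_m=2|S|$. Fix a phase $s\ge1$, condition on a good past, and let $v\in\mathcal A_m^j$. By Lemma 3.2(b) and (1), a block of epoch $j'\in\{j,j+1\}$ contributes to $\gamma_m^{j,s}(v)$ at most its mixing weight times
$$\mathbf 1\{m\in S\}\,13\epsilon_{j-1}n_{j'}+\frac{|S|}M(13\epsilon_{j-1}+2\alpha)g_{j'}\le26\lambda^2b\,\pi_m.$$
For $s<L$, the law $\hat p_m^{j,s}$ is used in $L$ blocks with weight $2\theta_s$. For $s=L$, it is used in at most $2L^2$ blocks with weight at most $1=2\theta_L$. Thus
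$$\gamma_m^{j,s}\le\Gamma\theta_s\pi_m\ \text{ on }\mathcal A_m^j,\qquad\Gamma=CL^4b.\tag{7}$$

**One phase.** Given the past, the observations of this phase are independent. Let $Z_o$ be the value of $Z=Z^{j,s}$ with $r_o$ replaced by zero. It does not depend on observation $o$, so the Efron–Stein inequality [Boucheron et al., 2013, Theorem 3.1] gives $\operatorname{Var}Z\le\sum_o\mathbb E(Z-Z_o)^2$, conditionally on the past.

For each client $m$, this replacement changes only one function $a_i$, and only at $v=v_o$. Before clipping, the value is divided by $1+X_{o,m}(v)$. After clipping, it therefore changes by at most $X_{o,m}(v)$. Lemma 3.1 also gives $\theta_sq_m\le4\sigma_m$. Combining that lemma with (7),
$$|Z-Z_o|\le8\Gamma\sum_m\pi_m\sigma_m(v)X_{o,m}(v).$$

For a local observation of client $m$, this is at most $8\Gamma\pi_m\alpha/(\epsilon_jn_j)$. For a global observation, it is at most
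$$\frac{8\Gamma(1-\alpha)}{\epsilon_jg_j}\chi(v),\qquad\chi(v)=\frac{\sum_m\pi_m\sigma_m(v)}{\sum_m\sigma_m(v)}.$$
Under $\bar\sigma$ we have $\chi\le2$ and $\mathbb E\chi=2|S|/M$, so $\mathbb E\chi^2\le4|S|/M$. Also $\sum_m\pi_m^2\le4|S|$, and the definitions of $n_j,g_j$ give
$$\frac1{\epsilon_j^2}\Big(\frac{\alpha^2}{n_j}+\frac{(1-\alpha)^2}{g_j}\Big)\le\frac1{b\epsilon_j}\Big(1+\frac\omega{\epsilon_j}\Big).\tag{8}$$
Summing over the $L$ blocks yields
$$\operatorname{Var}(Z^{j,s}\mid\text{past})\le\frac{256L\Gamma^2|S|}{b\epsilon_j}\Big(1+\frac\omega{\epsilon_j}\Big)\le CL^8|S|\,(Ln_j)\Big(1+\frac{\omega T}b\Big).\tag{9}$$

**All phases.** For $s\ge1$, let $Y^{j,s}=Z^{j,s}-\mathbb E[Z^{j,s}\mid\text{past}]$ if the past is good, and zero otherwise. These are martingale differences. The lengths $Ln_j$ of their phases sum to at most $T$, so (9) gives
$$\mathbb E\Big(\sum Y^{j,s}\Big)^2\le CL^8|S|T(1+\omega T/b).$$
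Let $r$ be the nonrandom value of (6) with each $\hat p_m^{j,s}$ replaced by $p_m^j$. By Lemma 3.4, on $G$,
$$\Big|\widetilde R-r-\sum Y^{j,s}\Big|\le8MT^2L\sqrt\delta\le C.$$
Off $G$ this quantity is at most $CMT^2$, which contributes at most $C$ to its second moment. Combining these bounds and substituting for $b$ proves the theorem. ∎

### 3.3 Lower Bounds

The policies in this subsection may communicate without restriction. Both proofs use Bernoulli instances in which one cohort needs information that only the other clients can obtain.

Let $M\ge2$, $S=\{1,\dots,\lfloor M/2\rfloor\}$ and $\beta=(1-\alpha)(1-|S|/M)$. Then $|S|\ge M/3$ and $\beta\ge(1-\alpha)/2$. Put $E=[0,1/2)$. For $\psi$ supported on $E$ with $|\psi|\le\alpha/16$, set
$$\mu_m=\tfrac12+\tfrac\beta8\mathbf 1_E+\mathbf 1\{m\notin S\}\big(\psi-\tfrac18\mathbf 1_E\big).\tag{10}$$
All means lie in $[1/4,3/4]$, and
$$\mu'_m=\tfrac12+\beta\psi+\alpha\mathbf 1\{m\notin S\}\big(\psi-\tfrac18\mathbf 1_E\big).$$
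Only pulls in $E$ by clients outside $S$ reveal anything about $\psi$. Each costs at least $\alpha/16$, so under budget $B$ their number $N$ satisfies
$$\mathbb EN\le16MB/\alpha.\tag{11}$$
Given the policy's seed, there are finitely many histories, and their likelihoods are polynomials in the parameters below. This justifies differentiating expectations.

**Theorem 3.6 (Variance Lower Bound).** Let $M\ge2$, $\alpha\in[0,1]$ and $1\le B\le T/8$. For every policy with budget $B$ on $\mathcal F_d$, some instance and cohort satisfy
$$\operatorname{Var}(R_S)\ge\frac{c\,|S|}{\log^2(2MT)}\Big(T+\frac{\omega T^2}B\Big),$$
where $c$ is an absolute constant.

*Proof.* Let $\phi=\mathbf 1_{[0,1/4)}-\mathbf 1_{[1/4,1/2)}$. Consider any Bernoulli family in which the members of a cohort $S$ have $\mu'_m=\frac12+\beta z\phi$, for $|z|\le z_0:=2B/(\beta T)\le1$. Let $I\ge1$ bound the Fisher information of the whole history, and let $V=\sup_z\operatorname{Var}_z(R_S)$.

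Let $Y\in[-1,1]$ be the average of $\phi$ over the pulls of $S$. Then
$$R_S=\beta|S|T(|z|-zY).$$
The budget forces $\mathbb E_{z_0}Y\ge1/2$ and $\mathbb E_{-z_0}Y\le-1/2$. The Cramér–Rao inequality gives
$$\Big|\frac{d}{dz}\mathbb E_zY\Big|\le\sqrt{I\operatorname{Var}_zY}\le\sqrt I\min\Big\{1,\frac{\sqrt V}{\beta|S|T|z|}\Big\}.$$
Integrate over $[-z_0,z_0]$. The range $|z|\le1/(4\sqrt I)$ contributes at most $1/2$, so the rest contributes at least $1/2$. Hence
$$V\ge\frac{\beta^2|S|^2T^2}{16I\log^2(4\sqrt I)}.\tag{12}$$

First give every client the objective $\frac12+z\phi$. Then (12), with $S=[M]$, $\beta=1$ and $I=6MT$, yields the term $T$. This suffices when $\omega T/B<64$.

Otherwise use (10) with $\psi=z\phi$, which is allowed because $z_0\le\alpha/16$. Each informative pull has Fisher information at most $6$. By (11) we may take $I=96MB/\alpha\le2MT$, and (12) yields the term $\omega T^2/B$. ∎

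The same proof works for Lipschitz objectives on a Euclidean cube, with $\phi(x)=2x_1-1$ and $|\phi|$ in place of $\mathbf 1_E$.

**Corollary 3.7 (Optimal Trade-off).** For $M\ge2$ and $CL^{D+6}B_0\le B\le T/8$,
$$\inf_{\text{budget }B}\ \sup_{\mathcal F_d}\ \max_S\frac{\operatorname{Var}(R_S)}{|S|}=\widetilde\Theta\Big(T+\frac{\alpha(1-\alpha)^2T^2}B\Big).$$
For fixed $M$, the same holds for $\max_m\operatorname{Var}(R_m)$, by Minkowski's inequality.

The federation's total $R$ needs a different argument, because clients outside $S$ could deliberately lose reward to offset the fluctuations of $R_S$. We use a prior built from the policy's own expected reward, and a moment condition on pull counts.

**Definition 3.8 (Regular Policies).** For $\Xi\ge1$, a policy is *$\Xi$-regular* if $\mathbb EN^2\le\Xi(1+\mathbb EN)^2$ whenever $N$ counts a client's pulls in a cell on which its gap is at least $\alpha/16$.

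Under (4), `PF-Gibbs` is $C$-regular (Appendix A.5).

**Theorem 3.9 (Lower Bound for Total Regret).** Fix $M\ge2$, $\alpha\in(0,1)$ and $d>0$, and let constants depend on them. Suppose $T^{(d+2)/(d+3)}\le B\le cT$. Every policy that is $\Xi$-regular and has budget $B$ on $\mathcal F_d$ satisfies
$$\sup_{\mathcal F_d}\operatorname{Var}(R)\ge\frac c\Xi\Big(\frac TB\Big)^{d+4}.$$

*Proof.* **The family.** Put $\eta=1/400$ and $\tau=MB/(\eta\beta|S|T)\asymp B/T$. Let $h$ be the largest depth with $\rho^h\ge2\tau$. Then $E$ contains $K=2^{h-1}\asymp\tau^{-d}$ cells of depth $h$. For small $c$, we have $K\ge4$ and $2\tau\le\alpha/16$.

For $y\in[-1,1]^K$, use (10) with $\psi=\tau(1+y_k)$ on cell $k$. These instances lie in $\mathcal F_d$. Define
$$U_y=\max_ky_k-\frac{\eta R}{MB},\qquad f(y)=\mathbb E_yU_y,\qquad\mathsf v=\sup_y\operatorname{Var}_yU_y.$$
Since $\sum_m\sup\mu'_m=M/2+\beta|S|\tau(1+\max_ky_k)$, the maximum cancels in $U_y$. Thus $U_y$ is affine in $y$ for a fixed history. The budget gives $\max_ky_k-\eta\le f(y)\le\max_ky_k$.

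Let $N_k$ count the pulls of cell $k$ by clients outside $S$, and write $\mathsf n_k=\mathbb E_yN_k$. Put $\mathsf n_0=160MB/(\alpha K)$ and $\iota=\tau^2\mathsf n_0$. The range of $B$ gives $\iota\ge c$. By (11) and regularity,
$$\sum_k\mathsf n_k\le K\mathsf n_0/10,\qquad\mathbb E_yN_k^2\le C\Xi(\mathsf n_0+\mathsf n_k)^2.$$

**Scores.** Let $\ell$ be the likelihood, $J_k=\partial_k\ell/\ell$ and $Q_k=\partial_k^2\ell/\ell$. Order the observations by round and then by client. If $s_o$ is the score of an observation counted by $N_k$, then $|s_o|\le4\tau$ and
$$J_k=\sum_os_o,\qquad Q_k=J_k^2-\sum_os_o^2=2\sum_{o'<o}s_{o'}s_o.$$
These are terminal values of mean-zero martingales, and different $k$ never move at the same step. Hence the $J_k$ are mutually orthogonal, as are the $Q_k$. Using Burkholder's inequality $\mathbb EJ_k^4\le C\,\mathbb E(\sum s_o^2)^2$, we obtain
$$\mathbb E_yJ_k^2\le16\tau^2\mathsf n_k,\qquad\mathbb E_yQ_k^2\le C\Xi\tau^4(\mathsf n_0+\mathsf n_k)^2.$$
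Put $\mathsf a_k=\mathbb E_y[U_yJ_k]$ and $\mathsf b_k=\mathbb E_y[U_yQ_k]$. Because $\partial_k^2U_y=0$, differentiation gives
$$\partial_k^2f=2\partial_k\mathsf a_k-\mathsf b_k.\tag{13}$$

Define the cutoff $\zeta_k=(1-y_k^2)\,\mathsf n_0/(\mathsf n_0+\mathsf n_k)$. At every $y$,
$$\sum_k\zeta_k^2\mathsf a_k^2\le C\mathsf v\iota,\qquad\Big|\sum_k\zeta_k^2\mathsf b_k\Big|\le C\iota\sqrt{\mathsf vK\Xi},\qquad\sum_k(\partial_k\zeta_k)^2\le CK\Xi\iota.\tag{14}$$
The first bound is Bessel's inequality for the $J_k$. The second is Cauchy–Schwarz with orthogonality of the $Q_k$. The third follows from $|\partial_k\mathsf n_k|=|\mathbb E_y[N_kJ_k]|\le C\tau\sqrt{\Xi\mathsf n_k}\,(\mathsf n_0+\mathsf n_k)$.

**The prior.** With bars denoting averages over $k$, set
$$\Phi=\bar y+\tfrac14\overline{y^2}-\tfrac12\bar y^2,\qquad\Psi=f-\Phi.$$
Then $\partial_k^2\Phi\ge1/(4K)$. Moreover,
$$\overline{y^2}-\bar y^2\le\overline{(\max y-y)^2}\le2(\max y-\bar y),$$
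so $\Psi\ge\frac14\overline{y^2}-\eta$. On $[-\eta,\eta]^K$ we have $\Psi\le3\eta$.

Let $\langle\cdot\rangle$ denote expectation under the density proportional to $e^{-\Lambda\Psi}$ on $[-1,1]^K$, where $\Lambda=C'K\Xi\iota$ and $C'$ is large. This density minimises the mean of $\Lambda\Psi$ plus relative entropy to the uniform law. Comparing it with the uniform law on $[-\eta,\eta]^K$ gives
$$\langle\Psi\rangle\le3\eta+\frac K\Lambda\log\frac1\eta\le4\eta,\qquad\text{hence}\quad\langle\overline{y^2}\rangle\le\frac1{20}.$$
As $\zeta_k\ge1-y_k^2-\mathsf n_k/\mathsf n_0$, Jensen's inequality yields $\sum_k\langle\zeta_k^2\rangle\ge K/2$.

**Integration by parts.** By (13), $\partial_k^2\Phi+\mathsf b_k=\partial_k(2\mathsf a_k-\partial_k\Psi)$. Since $\zeta_k$ vanishes at $y_k=\pm1$,
$$\begin{aligned}\big\langle\zeta_k^2(\partial_k^2\Phi+\mathsf b_k)\big\rangle&=\Lambda\big\langle(2\zeta_k\mathsf a_k-\zeta_k\partial_k\Psi)(\zeta_k\partial_k\Psi-2\partial_k\zeta_k/\Lambda)\big\rangle\\&\le2\Lambda\langle\zeta_k^2\mathsf a_k^2\rangle+\frac2\Lambda\langle(\partial_k\zeta_k)^2\rangle,\end{aligned}$$
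where we used $xx'\le(x+x')^2/4$. Sum over $k$ and apply (14). For large $C'$, the last terms total at most $1/16$, while the terms involving $\Phi$ total at least $1/8$.

Writing $x=\mathsf vK\Xi\iota^2$, we obtain $1/16\le C(x+\sqrt x)$, so $x\ge c$. Finally,
$$\sup_y\operatorname{Var}_yR\asymp B^2\mathsf v\ge\frac{cK}{\Xi\tau^4}\asymp\frac1\Xi\Big(\frac TB\Big)^{d+4}.\qquad∎$$

At $B=\widetilde\Theta(T^{(d+2)/(d+3)})$, with $M$ and $\alpha\in(0,1)$ fixed, Theorems 3.5, 3.6 and 3.9 all give variance of order $T^{(d+4)/(d+3)}$, up to logarithms and the factor $\Xi$.

## 4 Comparison with Phased Elimination

We compare the algorithms on an explicit instance. Fix $M$, $\alpha\in(0,1)$ and $d>0$. Run `PF-XAB` on $\mathcal F_d$ with midpoint representatives and last sampled depth $H$, where $\rho^H\asymp T^{-1/(d+3)}$. We read its final step as committing to the node with the largest personalised estimate.

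Let $z=\rho^H/\sqrt{\log T}$. Give every client Bernoulli rewards of mean $1/2-z$ on $[0,2^{-H})$, and reward exactly $1/2$ elsewhere.

No shallower midpoint lies in this cell, so nothing is eliminated before depth $H$. Exploration takes $\mathcal O(2^Hz^{-2})=o(T)$ rounds, and the estimate of the exceptional node has standard deviation of order $z$. By the central limit theorem, it falls on each side of $1/2$ with probability bounded away from zero. The client's regret is $(1-o(1))zT$ in one case and $o(zT)$ in the other, so its standard deviation is of order $zT$.

Ignoring logarithms, the guarantees for one client are therefore:

| Policy | Expected regret bound | Worst-case standard deviation |
|---|---|---|
| `PF-XAB` | $T^{(d+2)/(d+3)}$ | at least $T^{(d+2)/(d+3)}$ |
| `PF-Gibbs` | $T^{(d+2)/(d+3)}$ | at most $T^{(d+4)/(2d+6)}$ |
| Any policy with this budget, $M\ge2$ | $T^{(d+2)/(d+3)}$ | at least $T^{(d+4)/(2d+6)}$ |

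For $d=2$, the standard deviation falls from $T^{4/5}$ to $T^{3/5}$.

## 5 Conclusion

We have determined, up to logarithms, how nearly deterministic the regret of every cohort can be. The extra variance $\alpha(1-\alpha)^2T^2/B$ arises because clients depend on measurements that their peers can afford to take only sparingly. It vanishes under both full personalisation and none.

The logarithmic factors are large, and we have not tested the algorithm empirically. For the federation's total regret alone, two questions remain open: whether regularity can be removed from Theorem 3.9, and how far cancellation between clients can reduce the variance at larger budgets.

## References

- A. Arabzadeh, J. A. Grant, D. S. Leslie (2024). Federated $\mathcal X$-armed bandit with flexible personalisation. arXiv:2409.07251.
- A. Bhattacharyya (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.
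- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári (2011). $\mathcal X$-armed bandits. *JMLR* 12.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- Y. Chen, J. Lu (2026). Bandit allocational instability. arXiv:2602.07472.
- S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh (2021). Bernoulli factories and black-box reductions in mechanism design. *JACM* 68.
- H. Esfandiari et al. (2022). Replicable bandits. arXiv:2210.01898.
- L. Fan, P. W. Glynn (2022). The typical behavior of bandit algorithms. arXiv:2210.05660.
- W. Li, Q. Song, J. Honorio (2023). Personalized federated $\mathcal X$-armed bandit. arXiv:2310.16323.
- S. Salgia, S. Vakili, Q. Zhao (2022). Collaborative learning in kernel-based bandits for distributed users. arXiv:2207.07948.
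- C. Shi, C. Shen, J. Yang (2021). Federated multi-armed bandits with personalization. arXiv:2102.13101.
- K. Wang, Y. Ye, H. Zhong (2026). Toward the optimal regret-instability trade-off in multi-armed bandits. arXiv:2608.17841.

## A Supplementary Proofs

### A.1 Proof of Lemma 3.1

Affinity in each $a_i$ is immediate from (3). The bracket there is at least $a_1(v)\ge1/4$ and at most $\sum_{i\ge0}(3/4)^i=4$.

Run the procedures for $a$ and $a'$ with the same proposals and the same uniform acceptance variables. Their outputs differ with probability at most $\sum_i\langle q,|a_i-a'_i|\rangle$, which gives the last claim. ∎

### A.2 Proof of Lemma 3.2

Apply Assumption 2.1 to points whose gaps tend to zero. Since $\mathcal V_{j\kappa}$ is finite, it contains a node with gap at most $\epsilon_j$. All claims are now immediate for $j=1$, as $\epsilon_0\ge1$ and $\sigma_m\ge u_m/2$.

Suppose they hold in epoch $j$ and its pilot is accurate. For active $v,v'$,
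$$\Big|\log\frac{q_m(v)}{q_m(v')}-\frac{\Delta_m(v')-\Delta_m(v)}{\epsilon_j}\Big|\le\frac12.$$
Thus active nodes with gap at most $3\epsilon_j$ survive. Comparison with a node of gap at most $\epsilon_j$ shows that every survivor has gap at most $6\epsilon_j$.

A node of $\mathcal V_{(j+1)\kappa}$ with gap at most $\epsilon_j$ has an ancestor in $\mathcal V_{j\kappa}$ with gap at most $3\epsilon_j\le\epsilon_{j-1}$. That ancestor is active and survives, proving (a). Assumption 2.1 applied to the survivors proves (b).

Assumption 2.2, applied to the survivors of the preceding epoch, gives $|\mathcal A_m^j|\le C2^\kappa\epsilon_j^{-d}$. This also holds for $j=1$. By Lemma 3.1, throughout the next epoch and on $\mathcal A_m^{j+1}$,
$$\sigma_m\ge\frac{u_m}2\ge\frac{e^{-4}}{8\cdot2^\kappa|\mathcal A_m^j|},$$
which proves (c). ∎

### A.3 Proof of Lemma 3.3

Condition on a good past, and fix a block, a client $m$ and $v\in\mathcal A_m^j$. The variables $X_o=X_{o,m}(v)$ are independent and nonnegative, with $\sum_o\mathbb EX_o=\mu'_m(v)/\epsilon_j$.

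Since $M\bar\sigma(v)\ge\sigma_m(v)\ge1/K_j$, the definitions and (8) give
$$\max_oX_o\le\xi,\qquad\sum_o\mathbb EX_o^2\le\xi,\qquad\xi:=\frac{2K_j}{b\epsilon_j}\Big(1+\frac\omega{\epsilon_j}\Big).$$
As $4^\kappa=\lambda^{2D}$, equations (4) and (5) imply
$$\xi\le CL^{2D}\big[(B_0/b)^{d+2}+(B_0/b)^{d+3}\big]\le\frac1{150L}.$$

Bernstein's inequality gives $|\sum_o(X_o-\mathbb EX_o)|\le1/8$ except with probability $2e^{-L}$. Applied to the $X_o^2$, it gives $\sum_oX_o^2\le1/4$ except with probability $e^{-L}$. The inequalities $x-x^2/2\le\log(1+x)\le x$ now yield the required accuracy.

By (2), a union bound over at most $ML(\nu T)^D$ choices costs at most $\delta$. There are at most $T$ phases. ∎

### A.4 Proof of Lemma 3.4

For all $v\in\mathcal V_{j\kappa}$, define the nonrandom weights
$$w_m(v)=\Big(1+\frac{\alpha\mu_m(v)}{\epsilon_jn_j}\Big)^{n_j}\prod_{l=1}^M\Big(1+\frac{(1-\alpha)\mu_l(v)}{\epsilon_jMg_j}\Big)^{g_j},$$
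and let $p_m^j\propto w_m$. Condition on a good past. By independence, $\mathbb E\hat w_m(v)=w_m(v)$ on $\mathcal A_m^j$, whatever the sampling laws are.

We have $\log w_m\le\mu'_m/\epsilon_j$ everywhere. On $\mathcal A_m^j$, the bounds of A.3 also give
$$\log w_m\ge\mu'_m/\epsilon_j-\xi/2,\qquad\mathbb E\hat w_m^2\le\exp(2\mu'_m/\epsilon_j+\xi).$$
By Lemma 3.2(a), the mass of $p_m^j$ outside $\mathcal A_m^j$ is therefore at most $(\nu T)^De^{2-\lambda}\le\delta$. An accurate pilot makes $q_m$ comparable to $p_m^j$ on $\mathcal A_m^j$, as claimed.

Now let $s\ge1$ and $y_i=\hat w_m^i/(2\hat w_m^0)$. Accuracy of the pilot gives
$$a^\circ:=\mathbb Ey_i=\frac{w_m}{2\hat w_m^0}\in[1/4,1],\qquad\mathbb Ey_i^2\le1.$$
Clipping has no effect when the phase is accurate, so Cauchy–Schwarz yields $|\mathbb Ea_i-a^\circ|\le2\sqrt\delta$.

The blocks are independent and $\Pi$ is affine in each of them. Hence $\mathbb E\hat p_m^{j,s}=\Pi(q_m;\mathbb Ea_1,\dots,\mathbb Ea_L)$. By Lemma 3.1, this is within $4L\sqrt\delta$ in $\ell_1$ of
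$$\Pi(q_m;a^\circ,\dots,a^\circ)=(1-z)\,p_m^j(\,\cdot\mid\mathcal A_m^j)+zq_m,$$
where $z=(1-\langle q_m,a^\circ\rangle)^L\le(3/4)^L\le\delta$. The latter law is within $4\delta$ of $p_m^j$. ∎

### A.5 Regularity of `PF-Gibbs`

Let $N$ count one client's pulls in any fixed cell, and let $\widetilde N$ be the sum of the conditional probabilities of those pulls. Then $\mathbb E(N-\widetilde N)^2\le\mathbb E\widetilde N=\mathbb EN$.

As in (6), $\widetilde N$ is affine in the laws $\hat p$, with nonrandom nonnegative coefficients. Let $N^\circ$ be its value at the targets $p_m^j$. Lemmas 3.1 and 3.4 give $cN^\circ-1\le\widetilde N\le CN^\circ$ on $G$. Since $\widetilde N\le T$ and $\mathbb P(G^c)\le T\delta$, it follows that $N^\circ\le C(1+\mathbb EN)$. Therefore
$$\mathbb EN^2\le2\mathbb E\widetilde N^2+2\mathbb EN\le C(1+\mathbb EN)^2.\qquad∎$$
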